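# Replay Makes Iterative Inversion Globally Convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative inversion learns the inverse of a black-box function by repeated regression on its own outputs. Its known guarantee requires a nearly linear function and linear regressors with accurate slopes, and it controls only the average output. We show that a replay buffer removes the near-linearity requirement. For every bi-Lipschitz function, and every uniformly bi-Lipschitz model class containing its inverse, each output converges geometrically to its target from any initialization. Our main theorem contains the earlier guarantee as the case of a one-round buffer. In dimension $d$, the largest distortion that a buffer of $K$ rounds always tolerates is of order $K^{1/d}$, and we find the exact threshold for $d=1$. If the maps are smooth and the targets are approached gradually, a buffer of $2d+2$ rounds suffices for any distortion, and the number of rounds is polynomial. For trajectory tracking with feedback policies, the required buffer length does not depend on the horizon.

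## 1. Introduction

Suppose that an unknown system $s_{t+1}=f(s_t,a_t)$ should follow a reference trajectory whose actions were not recorded. The system defines a map $F$ from action sequences to state sequences. We need $F^{-1}$ at the reference, but can only evaluate $F$.

Leibovich et al. (2023) proposed *iterative inversion* for this problem. The learner feeds the desired outputs to its current inverse model, executes the resulting inputs, and refits the model to what it observes. Their main theorem treats linear regression as an inexact Newton method, and shows that the average output eventually visits a ball around the average target. It requires, in one dimension, that the slopes of $F$ vary by a factor below two. Their experiments succeed far outside this regime, and they leave the discrepancy as an open question.

Those experiments use a replay buffer, which their analysis omits. We show that replay supplies a second mechanism for convergence. An invertible model that remembers a failed input cannot propose a nearby input again, because it already associates that input with a different output. A Lipschitz model also cannot propose an input very far from the solution. A bounded region has room for only finitely many separated failures, so the error must shrink.

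This argument gives our main result, Theorem 2. The buffer it needs is exponential in the dimension, and we prove that this is unavoidable in the worst case. For smooth maps, we then remove the exponential dependence by moving the commanded output gradually. We also remove the error radius for the original linear algorithm under a condition on the initial data, and apply the main result to control.

## 2. Iterative Inversion with Replay

Let $F:\mathbb R^d\to\mathcal Y$ be a bijection onto a subset of a normed space, and let $y_1,\dots,y_M\in\mathcal Y$ be the desired outputs. A bar denotes the average over $i=1,\dots,M$. At round $n$, a buffer of length $K$ holds the rounds
$$W_n=\{\max(0,n-K),\dots,n-1\}.$$

**Algorithm 1 (Iterative inversion with replay).** Given a model class $\mathcal G$ and $G_0\in\mathcal G$, repeat for $n=0,1,2,\dots$:

1. If $n\ge1$, choose any $G_n\in\arg\min_{G\in\mathcal G}\sum_{k\in W_n}\sum_{i}\|G(z_i^k)-x_i^k\|^2$.
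2. Set $x_i^n=G_n(y_i)$ and observe $z_i^n=F(x_i^n)$.

Theorem 2 of Leibovich et al. concerns $K=1$, the class of all affine maps, and the following conditions.

- **(L1)** $F$ is a $C^1$ diffeomorphism of $\mathbb R^d$, and its Jacobian satisfies $\|J(x)\|\le\zeta$, $\|J(x)^{-1}\|\le\beta$ and $\|J(x)-J(x')\|\le\gamma$ for all $x,x'$.
- **(L2)** At every round, $\|\bar z^n-F(\bar x^n)\|\le\lambda$, and $G_{n+1}$ has slope $J(\bar x^n)^{-1}(I+\Delta_n)$ with $\|\Delta_n\|\le\delta<1/(\beta\zeta)$.
- **(L3)** $q_0:=\beta(1+\delta)(\gamma+\mu)<1$, where $\mu=\zeta^2\beta\delta/(1-\zeta\beta\delta)$.

It states that for each $\epsilon>0$, some round satisfies
$$\|\bar z^n-\bar y\|\le\rho+\epsilon,\qquad \rho=\frac{2\lambda\beta(1+\delta)(\mu+\zeta)}{1-q_0}.$$

We begin with this same algorithm, and ask when (L2) and $\rho$ can be eliminated. For a point cloud with covariance $\Sigma$, call $\chi=(\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma))^{1/2}$ its *aspect ratio*. All proofs are in Appendix A.

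**Theorem 1.** *Let $K=1$ and let $\mathcal G$ be all affine maps. Use Euclidean norms, in coordinates where the desired outputs have mean $0$ and covariance $I$. Suppose that (L1) holds and that the initial outputs have aspect ratio $\chi<\infty$ with $\beta\gamma\chi\le1/12$. Then $G_n$ converges and $\bar z^n\to\bar y$, both geometrically.*

The condition on $\beta\gamma\chi$ is sharp up to the constant.

**Example 1.** Take the six desired outputs $(u,v)$ with $u\in\{0,\pm\sqrt{3/2}\}$ and $v=\pm1$. Let $g(u)=\cos\omega u$, where $\omega\sqrt{3/2}=2\pi/3$. On these points, $g$ has mean $0$ and variance $1/2$, and is uncorrelated with $u$ and $v$. For $0<\epsilon<1$, set $F(x)=(x_1,x_2+\epsilon g(x_1))$. Regression preserves the form $G_n(u,v)=(u,a_nv+b_n)$, with
$$a_{n+1}=\frac{a_n^2}{a_n^2+\epsilon^2/2},\qquad b_{n+1}=(1-a_{n+1})b_n.$$
If $a_0=\epsilon^2/4$, then $a_{n+1}\le a_n/2$. Hence $\|\bar z^n-\bar y\|=|b_n|\ge(1-\epsilon^2/4)|b_0|$ forever. Here $\beta\gamma=O(\epsilon)$ and $\chi=O(1/\epsilon)$.

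In this example $F$ is almost linear, and learning stops because the model becomes singular. We therefore require the models to remain invertible.

**Definition 1.** Let $\mathcal B(\beta,\zeta)$ be the set of maps $G:\mathcal Y\to\mathbb R^d$ satisfying
$$\|z-z'\|/\zeta\le\|G(z)-G(z')\|\le\beta\|z-z'\|\quad\text{for all }z,z'.$$
Its *distortion* is $\kappa=\beta\zeta\ge1$.

**Assumption 1.** The maps $F^{-1},G_1,G_2,\dots$ belong to $\mathcal B(\beta,\zeta)$.

Conditions (L1) and (L2) imply Assumption 1, with enlarged constants. Unlike (L2), the requirement on $G_n$ can be enforced by the choice of model class.

Fix a desired output $y$ and drop the index $i$. Define the error, the training residual and the mismatch by
$$e_n=\|x^n-F^{-1}(y)\|,\quad \eta_n=\max_{k\in W_n}\|G_n(z^k)-x^k\|,\quad q=\sup_{n\ge1}\operatorname{Lip}(G_n\circ F-\mathrm{id}).$$
Assumption 1 gives $q\le1+\kappa$. The next theorem holds for arbitrary norms, and does not depend on how the models were fitted.

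**Theorem 2 (Main result).** *Suppose that Assumption 1 holds, that $\eta_n\le\eta$ for all $n\ge1$, and that*
$$\theta:=\min\left\{q,\ \frac{4\kappa}{K^{1/d}-1}\right\}<1,$$
*where the second term is infinite for $K=1$. Then, for every initialization and every $n$,*
$$e_n\le\max\{1,q\}\,\theta^{\lfloor n/K\rfloor}e_0+\frac{c\,\eta}{1-\theta},$$
*where $c=1$ if $\theta=q$, and $c=2\kappa+1$ otherwise.*

The first term in $\theta$ is the Newton mechanism. It recovers the earlier theorem, with a bound at every round.

**Corollary 1.** *Let $K=1$ and let $\mathcal G$ be all affine maps. Assume (L1), (L2) and $q_1:=(1+\delta)\beta\gamma+\beta\zeta\delta<1$. Then*
$$\|\bar z^n-\bar y\|\le\zeta q_1^n\|\bar x^0-F^{-1}(\bar y)\|+\rho_1,\qquad \rho_1=\lambda+\frac{\beta\zeta(1+\delta)\lambda}{1-q_1}.$$
*Under (L3), we have $q_1\le q_0<1$ and $\rho_1\le\rho$.*

The second term in $\theta$ is the replay mechanism. It tends to zero as $K$ grows, however nonlinear $F$ is.

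**Corollary 2.** *Let $F^{-1}\in\mathcal B(\beta,\zeta)$, $\mathcal G\subseteq\mathcal B(\beta,\zeta)$ and $K\ge(8\kappa+1)^d$. If $F^{-1}\in\mathcal G$, every run of Algorithm 1 satisfies*
$$\|z_i^n-y_i\|\le2\kappa^2\,2^{-\lfloor n/K\rfloor}\|z_i^0-y_i\|\quad\text{for all }i,n.$$
*Suppose instead that $\mathcal G$ contains a map uniformly within $\epsilon_1$ of $F^{-1}$, and that each output is recorded as a point of $\mathcal Y$ within $\epsilon_2$ of its true value. Then the bound holds with $12\kappa\zeta\sqrt{KM}(\epsilon_1+\beta\epsilon_2)$ added.*

The relation between buffer length and distortion is optimal up to an absolute constant in the distortion.

**Theorem 3.** *Use Euclidean norms and let $\kappa\ge3200K^{1/d}$. There is a linear $F$ with $F^{-1}\in\mathcal B(\beta,\zeta)$ for which Algorithm 1, with $M=1$ and $\mathcal G=\mathcal B(\beta,\zeta)$, has a periodic run that never reaches the desired output. The models in this run can be smooth, with arbitrarily small second derivatives.*

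For increasing functions on the line, Appendix A.5 gives the exact threshold
$$\kappa<\frac1{1-2^{-1/K}}.$$
At $K=1$ this is the factor two of Leibovich et al. At $K=40$, the buffer length in their experiments, it is about $58$.

Theorem 3 shows that smoothness alone does not permit a short buffer. It does so when combined with *gradual steering*: in step 2, for $n\ge1$, set $x^n=G_n(w^n)$, where the command $w^n$ starts at $w^0=z^0$ and moves along the segment to $y$ in steps of length $\tau$. It stays at $y$ from round $N=\lceil\|y-z^0\|/\tau\rceil$ onwards.

**Assumption 2.** The norms are Euclidean, $\mathcal Y=\mathbb R^d$, and $F^{-1},G_1,G_2,\dots$ have $H$-Lipschitz Jacobians for some $H>0$.

For gradual steering, we use
$$K=2d+2,\qquad C=800\kappa^3K,\qquad R_0=\frac1{10C\zeta H},\qquad\tau=\frac{R_0}{8\kappa K}.$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Suppose also that, for some $0\le\eta\le R_0/(2C\zeta)$ and all $n\ge1$,*
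$$\Big(\frac1K\sum_{k\in W_n}\|G_n(z^k)-x^k\|^2\Big)^{1/2}\le H\big(\operatorname{diam}\{z^k:k\in W_n\}\big)^2+\eta.\tag{1}$$
*Then gradual steering, from any initialization, satisfies*
$$\|z^n-y\|\le\max\{4^{-l}R_0,\ 2C\zeta\eta\}\quad\text{for all integers }l\ge0\text{ and }n\ge N+2Kl.$$
*If $\eta=0$, the right side can be replaced by $16R_0\cdot16^{-(3/2)^l}$.*

When $\eta=0$, the number of rounds needed for a small error $\epsilon$ is therefore
$$O\big(d^2\kappa^4\zeta H\|y-z^0\|+d\log\log(R_0/\epsilon)\big).$$
No exploration noise or accurate Jacobian estimate is needed. Least squares ensures (1), both for expressive models and for linear ones.

**Corollary 3.** *Let $F^{-1}$ satisfy Assumptions 1 and 2.*

*(a) Suppose that $F^{-1}\in\mathcal G$ and that every member of $\mathcal G$ satisfies these assumptions. Steer each desired output along its own segment. Then Theorem 4 applies to each of them with $\eta=0$.*

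*(b) Let $\mathcal G$ be the affine maps whose slopes have singular values in $[1/\zeta,\beta]$. Put $s=\max_i\|y_i-\bar y\|$ and assume $\zeta Hs\le1/(7C\kappa^{3/2})$. For $n\ge1$, use the commands $w^n+y_i-\bar y$, where $w^n$ travels from $F(\bar x^0)$ to $\bar y$. Then*
$$\|\bar z^n-\bar y\|\le4^{-l}R_0+5C\kappa^3\zeta Hs^2\quad\text{for }n\ge N+2Kl.$$
*If $M=1$, Theorem 4 applies with $\eta=0$.*

Part (b) retains linear models and the squared loss. For a sufficiently concentrated set of targets, it needs neither (L2) nor (L3).

## 3. Iterative Inversion for Learning Control

For horizon $T$ and actions in $\mathbb R^m$, the trajectory map has input dimension $mT$. A direct use of Corollary 2 would therefore need a buffer exponential in $T$. Feedback policies avoid this cost.

Fix a feasible reference $s^*_{t+1}=f(s_t^*,a_t^*)$, of which the learner sees only the states. Rollout $n$ starts at $s_0^*$ and follows
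$$a_t^n=\pi_n(s_t^n,s^*_{t+1}),\qquad s_{t+1}^n=f(s_t^n,a_t^n).$$
The policy is trained to predict each buffered action from the transition it caused.

**Assumption 3.** For every state $s$, the map $f(s,\cdot)$ is injective. Its inverse and each $\pi_n(s,\cdot)$ belong to $\mathcal B(\beta,\zeta)$ on $f(s,\mathbb R^m)$. For some $\Lambda\ge1$,
$$\|f(s,a)-f(s',a)\|\le\Lambda\|s-s'\|,$$
$$\|\pi_n(s,v)-\pi_n(s',v')\|\le\beta(\Lambda\|s-s'\|+\|v-v'\|).$$

The true inverse dynamics satisfy the last inequality on their domain. The state dimension may exceed $m$.

**Theorem 5.** *Suppose that Assumption 3 holds, that $K\ge(16\kappa+1)^m$, and that $\pi_n(s_t^k,s_{t+1}^k)=a_t^k$ for all $k\in W_n$ and $t<T$. With $E=\max_t\|a_t^0-a_t^*\|$,*
$$\|s_t^n-s_t^*\|\le\zeta E\,(61\kappa^2\Lambda)^t\,2^{-n/K}\quad\text{for all }n\text{ and }t\le T.$$

Thus the buffer length depends only on the one-step problem, and the number of rounds needed for a given accuracy is linear in $T$. If several references share one policy, the bound holds for each.

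## 4. Related Work

The closest work is Leibovich et al. (2023), to whom the algorithm, its use with replay and the Newton interpretation are due. We know of no later strengthening of their theorem. Goal-conditioned supervised learning (Ghosh et al., 2019) uses the same relabeling loop. Štrupl et al. (2025) study its convergence and stability in Markov decision processes near determinism.

Goal babbling (Rolf et al., 2010) also learns inverse models from self-generated data, and Rolf and Steil (2014) prove convergence for linear systems. Moving commands along a path is part of that method, and is classical in numerical continuation (Allgower and Georg, 1990). What Theorem 4 adds is a polynomial guarantee for nonlinear systems that holds for every choice of regression minimizer.

Packing arguments of the kind used in Theorem 2 appear in nonparametric adaptive control (Xie and Guo, 2000; Calliess, 2017) and Lipschitz optimization (Munos, 2011; Malherbe and Vayatis, 2017). The optimization methods select queries by comparing objective values. Algorithm 1 never evaluates its distance to the target, and the separation of its queries comes from invertibility. Bi-Lipschitz bounds can be imposed on neural networks by construction (Behrmann et al., 2019; Zhang et al., 2026).

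Affine regression on past iterates is related to multipoint secant methods, which commonly safeguard the geometry of their interpolation points (Burdakov and Kamandi, 2017). Gay (1979) proved local multistep quadratic convergence of Broyden's method without such safeguards. Our determinant estimate follows the idea behind the eluder dimension (Russo and Van Roy, 2013): nearly linear functions cannot repeatedly be small on all earlier points and large on the next.

## 5. Discussion

Replay and invertible models suffice for iterative inversion to overcome an arbitrary distribution shift, for every bi-Lipschitz function. This answers the open question of Leibovich et al. for uniformly invertible model classes.

The results do not cover the unconstrained transformer policies in their experiments. We count rounds, and not the cost of the constrained regression, which may be nonconvex. Theorem 3 concerns the worst choice of minimizer, so particular training procedures may do better. Finally, we treat only bounded observation errors, and leave general stochastic dynamics open.

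## A. Proofs

### A.1 Proof of Theorem 1

For a cloud $Z=(z_i)$, write $\|Z\|^2=M^{-1}\sum_i\|z_i\|^2$. Let $Z_c$ be the centered cloud and $\sigma(Z)$ its smallest directional standard deviation. Maps act on clouds pointwise. Put $Y=(y_i)$, $Z^n=(z_i^n)$ and $\nu=1/12$.

The change of inputs $x\mapsto J(0)x$ commutes with affine least squares and leaves all outputs unchanged. After this change, $F^{-1}=\mathrm{id}+h$, where $h$ has derivative $(J(0)-J(x))J(x)^{-1}$. Thus $\operatorname{Lip}(h)\le\epsilon:=\beta\gamma$, and $\epsilon\sqrt d\le\epsilon\chi\le\nu$.

Write $G_n=\mathrm{id}+P_n$, and let $S_n$ be the slope of $P_n$. Then $P_{n+1}$ is the affine least squares fit of $h$ on $Z^n$, and
$$Z^n+h(Z^n)=Y+P_n(Y).\tag{2}$$

*Slopes.* The pairwise formula for variance gives $\|h(Z)_c\|\le\epsilon\|Z_c\|$. Since regression is an orthogonal projection,
$$\|S_{n+1}\|_F\le\epsilon\|Z^n_c\|/\sigma(Z^n).$$
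In particular, $\|S_1\|_F\le\nu$. If $\|S_n\|_F\le2\nu$, then (2) shows that $t=\|(Z^n-Y)_c\|$ satisfies $t\le2\nu+\epsilon(\sqrt d+t)$. Hence
$$\|(Z^n-Y)_c\|\le\tfrac13,\qquad\sigma(Z^n)\ge\tfrac23,\qquad\epsilon\|Z_c^n\|\le\tfrac43\nu,\tag{3}$$
and $\|S_{n+1}\|_F\le2\nu$. By induction, (3) holds for all $n\ge1$.

*Means.* Put $m_n=\|\bar z^n\|$. Average (2) at round $n+1$ and use $P_{n+1}(\bar z^n)=\overline{h(Z^n)}$. This gives
$$m_{n+1}\le2\nu m_n+\nu\|Z^{n+1}-Z^n\|.\tag{4}$$
For $n\ge1$, the last norm is at most $m_{n+1}+m_n+2/3$. Therefore $11m_{n+1}\le3m_n+2/3$, so $\limsup m_n\le1/12$. Consequently $\|Z^n-Y\|\le1/2$ for all large $n$.

*Contraction.* Take such an $n\ge2$. Set $Z=Z^n$, $Z'=Z^{n-1}$, $Q=P_{n+1}-P_n$ and $g=h-P_n$. Then $\operatorname{Lip}(g)\le3\nu$ and $Q(Z)=\Pi g(Z)$, where $\Pi$ is the orthogonal projection onto affine functions of $Z$.

The residual $V=g(Z')$ is orthogonal to affine functions of $Z'$, and $\|V\|\le4\nu/3$ by (3). Write $\Pi V=BZ_c$ for a matrix $B$, so that $\|B\|\le\frac32\|\Pi V\|$. Orthogonality gives
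$$\|\Pi V\|^2=\langle V,B(Z-Z')\rangle\le2\nu\|\Pi V\|\,\|Z-Z'\|.$$
It follows that
$$\|Q(Z)\|\le\|g(Z)-g(Z')\|+\|\Pi V\|\le5\nu\|Z-Z'\|.$$
The slope of $Q$ has norm at most $\|Q(Y)\|$, so $\|Q(Y)\|\le\|Q(Z)\|+\frac12\|Q(Y)\|$. Subtracting consecutive instances of (2) yields
$$(1-\nu)\|Z^{n+1}-Z^n\|\le\|Q(Y)\|\le10\nu\|Z^n-Z^{n-1}\|.$$
The increments contract by $10/11$. Thus $Z^n$ and $P_n$ converge geometrically, and (4) shows that $m_n\to0$ geometrically. ∎

### A.2 Proof of Theorem 2 and Its Corollaries

Put $x^*=F^{-1}(y)$ and $r_k=\|z^k-y\|$, and let $k\in W_n$. The map $G_n\circ F-\mathrm{id}$ has value $x^n-x^*$ at $x^*$, and a value of norm at most $\eta_n$ at $x^k$. Hence
$$e_n\le qe_k+\eta_n.\tag{5}$$
Applying Definition 1 to $G_n$ at $y$ and $z^k$ gives
$$r_k/\zeta-\eta_n\le\|x^n-x^k\|\le\beta r_k+\eta_n.\tag{6}$$
Since $e_k\le\beta r_k$, it follows that
$$e_n\le2\beta r_k+\eta_n.\tag{7}$$

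Now let $n\ge K\ge2$ and $R=\max_{k\in W_n}e_k$. Choose $k<j$ in $W_n$ minimizing $t=\|x^j-x^k\|$. If $t>0$, the open balls of radius $t/2$ about the $K$ buffered inputs are disjoint. They lie in the ball of radius $R+t/2$ about $x^*$. Comparing volumes gives
$$t\le\frac{2R}{K^{1/d}-1},$$
which also holds if $t=0$. Since $k\in W_j$, inequality (6) at round $j$ gives $r_k\le\zeta(t+\eta_j)$. Substituting into (7), we obtain
$$e_n\le\frac{4\kappa}{K^{1/d}-1}\max_{k\in W_n}e_k+(2\kappa+1)\max_{n-K<j\le n}\eta_j.\tag{8}$$

By (5) and (8), $e_n\le\theta\max_{k\in W_n}e_k+c\eta$ for all $n\ge K$. The claimed bound is immediate for $n=0$, and follows from (5) with $k=0$ for $1\le n<K$. Induction completes the proof, because $\lfloor k/K\rfloor\ge\lfloor n/K\rfloor-1$ for $k\in W_n$. ∎

**Proof of Corollary 1.** Affine maps preserve averages, so $\bar x^n=G_n(\bar y)$. Apply Theorem 2 to the target $\bar y$ and the pairs $(\bar x^n,F(\bar x^n))$. Assumption 1 holds with constants $\beta(1+\delta)$ and $\zeta/(1-\delta)$. Least squares gives $G_{n+1}(\bar z^n)=\bar x^n$, so we may take $\eta=\beta(1+\delta)\lambda$.

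Write $J_n=J(\bar x^n)$ and let $A$ be the slope of $G_{n+1}$. Then
$$\|AJ(x)-I\|\le\|A\|\gamma+\|AJ_n-I\|\le(1+\delta)\beta\gamma+\beta\zeta\delta=q_1.$$
This bound holds for either order of the factors in (L2), and so covers both row and column conventions. Hence $q\le q_1$. The conclusion follows from $\|\bar z^n-\bar y\|\le\lambda+\zeta e_n$.

Finally, $\beta\zeta\ge1$ implies $\beta\mu\ge\beta\zeta\delta$, so $q_1\le q_0$. Under (L3), each of the two terms of $\rho_1$ is at most $\rho/2$. ∎

**Proof of Corollary 2.** Here $\theta\le1/2$, $q\le2\kappa$ and $c\le3\kappa$. The approximating map has residual at most $\epsilon_1+\beta\epsilon_2$ on each recorded pair. A least squares minimizer therefore has residual at most $\sqrt{KM}(\epsilon_1+\beta\epsilon_2)$ on each. Passing to the true output adds at most $\beta\epsilon_2$. Apply Theorem 2 with $\eta=2\sqrt{KM}(\epsilon_1+\beta\epsilon_2)$, and use $r_n\le\zeta e_n$ and $e_0\le\beta r_0$. ∎

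### A.3 Proof of Theorem 4 and Corollary 3

For the theorem, multiply all inputs by $\zeta$. This replaces $(\beta,\zeta,H,\eta)$ by $(\kappa,1,\zeta H,\zeta\eta)$, so we may assume $\zeta=1$.

Put $r_n=\|z^n-w^n\|$, so that $r_0=0$. For $n\ge1$, the map $D_n=G_n-F^{-1}$ is $2\kappa$-Lipschitz and has a $2H$-Lipschitz Jacobian. Moreover,
$$D_n(z^n)=G_n(z^n)-G_n(w^n),\qquad D_n(w^n)=F^{-1}(z^n)-F^{-1}(w^n).\tag{9}$$
Both vectors in (9) have norm at least $r_n$.

**Lemma 1.** *Let $n\ge1$. Suppose that $z^k$ and $w^k$ lie within $R$ of $w^n$ for $\max(0,n-2K)\le k<n$, and that $\epsilon:=5HR^2+\eta\le R$. Then*
$$r_n\le\tfrac14\sqrt{CR\epsilon}+2\kappa\max_{k\in W_n}\|w^n-w^k\|.$$

*Proof.* For every $j\in W_n\cup\{n\}$ with $j\ge1$, condition (1) gives
$$\sum_{k\in W_j}\|D_j(z^k)\|^2\le K(4HR^2+\eta)^2.\tag{10}$$
We claim that
$$\min_{j\in W_n}r_j\le\sqrt{8\kappa KR\epsilon}.\tag{11}$$
For $n\le K$, this follows from $r_0=0$. Let $n>K$. For $j\in W_n$, choose a unit vector $u_j$ with $\langle u_j,D_j(z^j)\rangle=\|D_j(z^j)\|$. Define the $K\times K$ matrix
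$$B_{jk}=\langle u_j,D_j(z^k)\rangle,\qquad j,k\in W_n,$$
and let $U$ be its upper triangular part, including the diagonal. By (9), $U_{jj}\ge r_j$. Also,
$$|B_{jk}|\le\|G_j(z^k)-G_j(w^j)\|+\|x^j-x^k\|\le4\kappa R,$$
so $\|U\|_F\le4\kappa KR$.

If $k<j$, then $k\in W_j$. Thus (10) gives $\|B-U\|_F\le K(4HR^2+\eta)$. Replace each $D_j$ in the definition of $B$ by its first-order Taylor polynomial at $w^n$. The resulting matrix $A$ has rank at most $p=d+1=K/2$, and $|A_{jk}-B_{jk}|\le HR^2$. Hence $\|U-A\|_F\le K\epsilon$.

By the Eckart–Young theorem, the squares of the $p$ smallest singular values of $U$ sum to at most $(K\epsilon)^2$. Apply the arithmetic–geometric mean inequality separately to the $p$ largest and the $p$ smallest:
$$\Big(\min_{j\in W_n}r_j\Big)^{2p}\le\det U\le\Big(\frac{4\kappa KR}{\sqrt p}\Big)^p\Big(\frac{K\epsilon}{\sqrt p}\Big)^p=(8\kappa KR\epsilon)^p.$$
This proves (11).

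For a minimizing index $j$, (9) and (10) give
$$r_n\le\|D_n(w^n)\|\le\sqrt K\epsilon+2\kappa r_j+2\kappa\|w^n-w^j\|.$$
Since $\epsilon\le R$, the first two terms sum to at most $(1+\sqrt{32})\sqrt{\kappa^3KR\epsilon}\le\frac14\sqrt{CR\epsilon}$. ∎

**Proof of Theorem 4.** Whenever $2C\eta\le R\le R_0$, we have
$$C\epsilon=\frac{R^2}{2R_0}+C\eta\le R.\tag{12}$$
Suppose that $r_k\le R_0/2$ for all $k<n$. The points in Lemma 1 then lie within $R_0/2+2K\tau\le R_0$ of $w^n$. Hence
$$r_n\le R_0/4+2\kappa K\tau=R_0/2.$$
By induction, this holds for every $n$.

Next suppose that $r_k\le R_l$ for all $k\ge N+2Kl$, where $2C\eta\le R_l\le R_0$. We have just proved this for $l=0$. For $n\ge N+2K(l+1)$, all commands in Lemma 1 equal $y$. The lemma and (12) give $r_n\le R_l/4$. Taking $R_{l+1}=\max\{R_l/4,2C\eta\}$ proves the first bound.

If $\eta=0$, the lemma allows $R_{l+1}=\frac14\sqrt{R_l^3/R_0}$ instead. This recursion has the solution $R_l=16R_0\cdot16^{-(3/2)^l}$. ∎

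**Proof of Corollary 3.** In (a), the minimum training loss is zero, so (1) holds with $\eta=0$.

For (b), work in the original units and define $x^n=\bar x^n$ and $z^n=F(x^n)$. Then $x^n=G_n(w^n)$ for $n\ge1$, and $\|z_i^n-z^n\|\le\kappa s$ for all $n$. Expand $F^{-1}(z_i^n)$ about $z^n$ and average over $i$. This gives
$$\|\bar z^n-z^n\|\le\tfrac12\zeta H\kappa^2s^2.\tag{13}$$

Let $\ell=\operatorname{diam}\{z^k:k\in W_n\}$. The tangent affine map of $F^{-1}$ at $z^{n-1}$ belongs to $\mathcal G$. Its residual on every buffered pair is at most
$$\tfrac12H(\ell+\kappa s)^2\le H\ell^2+H\kappa^2s^2.$$
Optimality of $G_n$ and Jensen's inequality imply
$$\Big(\frac1K\sum_{k\in W_n}\|G_n(\bar z^k)-x^k\|^2\Big)^{1/2}\le H\ell^2+H\kappa^2s^2.$$
By (13), replacing $\bar z^k$ with $z^k$ adds at most $\frac12\kappa^3Hs^2$. Thus (1) holds with $\eta=2\kappa^3Hs^2$. The assumption on $s$ ensures $2C\zeta\eta\le R_0$. Theorem 4 and (13) give the result. If $M=1$, then $s=\eta=0$. ∎

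### A.4 Proof of Theorem 5

For a nonnegative sequence $b$, write $[b]=\sup_n2^{n/K}b_n$. Put $\sigma_t^n=\|s_t^n-s_t^*\|$. Fix $t$ and define
$$F=f(s_t^*,\cdot),\qquad y=s_{t+1}^*,\qquad G_n(v)=\pi_n(s_t^*,v)+\pi_n(s_t^n,y)-\pi_n(s_t^*,y).$$
Assumption 1 holds, $G_n(y)=a_t^n$, and $e_n=\|a_t^n-a_t^*\|$. Exact fitting and Assumption 3 give, for $k\in W_n$,
$$\|G_n(F(a_t^k))-a_t^k\|\le\beta\Lambda(\sigma_t^n+2\sigma_t^k).$$
With $\eta_0=0$, it follows that $[\eta]\le5\beta\Lambda[\sigma_t]$.

For $n<K$, (5) gives $2^{n/K}e_n\le4\kappa E+2[\eta]$. For $n\ge K$, the first coefficient in (8) is at most $1/4$, so
$$2^{n/K}e_n\le\tfrac12\max_{k<n}2^{k/K}e_k+6\kappa[\eta].$$
Induction on $n$ yields $[e]\le4\kappa E+12\kappa[\eta]$. Since $\sigma_{t+1}^n\le\Lambda\sigma_t^n+\zeta e_n$, we obtain
$$[\sigma_{t+1}]\le\Gamma[\sigma_t]+4\kappa\zeta E,\qquad\Gamma=61\kappa^2\Lambda.$$
Finally, $[\sigma_0]=0$ and $\Gamma-1\ge4\kappa$, so $[\sigma_t]\le\zeta E\,\Gamma^t$. ∎

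### A.5 The Exact Threshold for 1-Dimensional $F$

**Theorem 6.** *Let $d=1$ and $\mathcal Y=\mathbb R$, and let $\mathcal G$ be the increasing maps in $\mathcal B(\beta,\zeta)$. Every run of Algorithm 1, for every $F$ with $F^{-1}\in\mathcal G$, converges to the desired outputs if and only if $\kappa<1/(1-2^{-1/K})$. In that case the convergence is geometric.*

*Proof.* Fix a target and normalize so that $\beta=1$, $\zeta=\kappa$ and $y=F(0)=0$. Put $\alpha=1-1/\kappa$. The stated condition is $\alpha^K<1/2$. Exact fitting implies
$$\frac{x^k-x^n}{F(x^k)}\in[1/\kappa,1]\quad\text{for }k\in W_n\text{ with }x^k\ne0.\tag{14}$$

*Sufficiency.* If an input is zero, so are all later inputs. Otherwise, take $n\ge K$. If some buffered $x^k$ has the sign of $x^n$, then (14) gives $|x^n|\le\alpha|x^k|$.

In the remaining case, assume by symmetry that $x^n=-v<0$ and that the buffered inputs, in chronological order, are $u_1,\dots,u_K>0$. By (14), $F(u_i)\ge u_i+v$. Set $u_{K+1}=0$. Then $u_{i+1}\le u_i-F(u_i)/\kappa$, by (14) for $i<K$ and by the Lipschitz bound on $F$ for $i=K$. Therefore
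$$u_{i+1}+v\le\alpha(u_i+v),\qquad\text{and so}\qquad v\le\alpha^K(u_1+v).$$
In both cases,
$$|x^n|\le\max\Big\{\alpha,\frac{\alpha^K}{1-\alpha^K}\Big\}\max_{k\in W_n}|x^k|.$$
The factor is below one when $\alpha^K<1/2$.

*Necessity.* The classes grow with $\kappa$, so it suffices to treat $\alpha^K=1/2$ and $M=1$. Let $F$ be odd, with $F(x)=\min\{\kappa x,x+1\}$ for $x\ge0$. Set $u_i=2\alpha^{i-1}-1$. Then $u_1=1$, $u_K=1/(\kappa-1)$, $u_{K+1}=0$, and $F(u_i)=u_i+1$ for $i\le K$.

For $x^k=u_i$, condition (14) says exactly that $x^n\in[-1,u_{i+1}]$. Thus the periodic sequence
$$u_1,\dots,u_K,-u_1,\dots,-u_K,\dots$$
satisfies (14). At each round, the piecewise linear map through $(0,x^n)$ and the buffered pairs $(z^k,x^k)$, extended with slope one, belongs to $\mathcal G$ and has zero loss. The sequence is therefore a run of Algorithm 1. ∎

### A.6 Tightness of the Buffer Length: Proof of Theorem 3

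We first take $F=\mathrm{id}$ and $y=0$. Let $v$ be the first coordinate vector and $h=K^{-1/d}/4$. A maximal $4h$-separated subset of the closed unit ball about $2v$ has at least $(4h)^{-d}=K$ points, by a volume comparison. Choose $K$ of them, $p^1,\dots,p^K$, in nonincreasing order of first coordinate. We realize the periodic run
$$p^1,\dots,p^K,-p^1,\dots,-p^K,\dots$$
By symmetry, it suffices to construct, for each $p=p^j$, a model that sends $0$ to $p$ and fixes $p^1,\dots,p^{j-1}$ and all the points $-p^i$.

Let $t\in[1,3]$ be the first coordinate of $p$, and put $p'=p-hv$, so that $\|p'\|\le3$. Choose a smooth function $\psi$ that vanishes outside $(-1,t)$ and satisfies
$$\psi(0)=1,\qquad-\frac1{t-h/2}\le\psi'\le2.$$
The map $S(x)=x+\psi(x_1)p'$ sends $0$ to $p'$, fixes the required points, and is $7$-Lipschitz. Its first coordinate depends only on $x_1$, with derivative at least
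$$1-\frac{t-h}{t-h/2}\ge\frac h6.$$
Consequently,
$$\|x-x'\|\le\|S(x)-S(x')\|+6|x_1-x_1'|\le\frac{37}h\|S(x)-S(x')\|.$$

Next choose a smooth $\phi$ that vanishes outside the open ball of radius $3h$ about $p'$, with $\phi(p')=1$ and $\|\nabla\phi\|\le1/(2h)$. The map $V(x)=x+h\phi(x)v$ sends $p'$ to $p$, and changes distances by a factor in $[1/2,3/2]$. It fixes the required points, since each is at least $3h$ from $p'$.

Thus $G=V\circ S$ has zero training loss and $G(0)=p$. It belongs to $\mathcal B(10.5,\,296K^{1/d})$, whose distortion is $3108K^{1/d}\le\kappa$. Multiplying all inputs by $\beta/10.5$ puts both $F^{-1}$ and these models in $\mathcal B(\beta,\zeta)$.

The run uses finitely many models, each with bounded second derivatives. Replacing every $G$ by $L\,G(\cdot/L)$ dilates the run, preserves the bi-Lipschitz bounds, and divides the second derivatives by $L$. Taking $L$ large completes the proof. ∎
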